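# Robustness Forces Compression: A Dimension-Free Information Bound for Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust networks have been observed to use low-entropy features, and the proof of such an effect was posed as an open question in work on the information bottleneck (IB). We prove that robustness of a representation forces compression. Suppose that each class is log-concave, with mean distance at most $D$ from its center. Then any encoder that resists perturbations of size $\epsilon$ typically retains only $O(1+D^2/\epsilon^2)$ nats beyond the label. The bound holds in every norm and dimension, and it covers stochastic and discontinuous encoders. Its order is attained in every norm of large enough dimension. A single attack, which preserves the data distribution and never consults the model, disrupts all encoders that exceed the bound. The proof constructs, for every log-concave distribution, a reversible perturbation that is small in all norms and escapes every rare set.

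## 1. Introduction

A popular explanation of adversarial examples is that networks remember too much about their inputs. The paper *Improving Adversarial Robustness: An Information-Theoretic Perspective* (Anonymous, n.d.) develops this view. It bounds the damage caused by an attack in terms of the feature complexity $I(X;T)$ and the smoothness of the encoder. Its experiments also show the reverse effect: adversarial training lowers feature entropy without any information penalty. A proof of that effect is left open.

The reverse direction decides whether compression is one defense among many or a property of every robust representation. To settle it, one must control arbitrary encoders at a finite attack radius, where gradients may not exist or may be misleading.

This paper makes four contributions. (1) We prove that one model-independent attack changes the features of every encoder that carries much more than $(D/\epsilon)^2$ excess nats about log-concave classes. (2) We deduce that feature-level adversarial training imposes an information bottleneck. This answers the open question for robust features on such data. (3) We show that the quadratic rate is optimal in every norm. (4) We prove a small-set expansion theorem for all log-concave distributions, with constants independent of the dimension and the norm.

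## 2. Related Work

Alemi et al. (2016) proposed the variational IB as a defense. Wang et al. (2018) observed that robust models have lower feature entropy, and Terzi et al. (2020) interpreted a similar effect through a Fisher information approximation. Pensia et al. (2020) and Zhu et al. (2020) designed information-theoretic objectives for robust features. For log-concave inputs and differentiable channels, Aras et al. (2019) bounded mutual information by Fisher information. With a Fisher matrix at most $\epsilon^{-2}I$ in $\mathbb R^d$, their Euclidean bound has order $(D/\epsilon)\sqrt d$ when $D/\epsilon\le\sqrt d$.

Other limits on robustness restrict the defense or the distribution. Blum et al. (2020) and Yang et al. (2020) showed that additive noise must be very large to certify $\ell_\infty$ robustness. Our theorem also covers learned and input-dependent noise at any layer. Fawzi et al. (2018) applied Gaussian isoperimetry to deterministic classifiers. The closest precedents are the lower bounds for locality-sensitive hashing of Motwani et al. (2007) and O'Donnell et al. (2014). We borrow their idea of testing a random encoding against a noise operator. For Gaussian data, classical hypercontractivity supplies that operator. Our task is to construct one for every log-concave distribution.

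Such distributions need not satisfy a log-Sobolev inequality, although subgaussian ones do (OpenAI, 2026). We adapt the geometry to the input, an idea suggested by the metric of Klartag (2014), using the stochastic localization of Eldan (2013). Lee & Vempala (2018) tracked small sets under localization with diameter-dependent bounds, and Chen & Eldan (2022) developed general criteria for entropy conservation. We also use the recently proved Kannan–Lovász–Simonovits (KLS) theorem (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026). Our Lemma 2 is an explicit variant of known Fisher information estimates (Colbrook & Stepaniants, 2026; arXiv:2612.43060, Theorem 5.3).

## 3. A Sufficient Condition for the Existence of Adversarial Examples

Let $X\in\mathbb R^d$ be an input with label $Y$ in a finite set $\mathcal Y$. An encoder is a Borel kernel $p(t|x)$ that produces a feature $T$ in a countable set $\mathcal T$, so that $T-X-Y$ is a Markov chain. We write $P_x=p(\cdot|x)$. Fix any norm $\|\cdot\|$, and let $|\cdot|$ be the Euclidean norm. Logarithms are natural, and $C,C_0$ denote universal constants.

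**Definition 1 (Excess information).** *The excess information of an encoder is the random variable*
$$\imath=\log\frac{p(T|X)}{p(T|Y)}.$$

Its mean is $I(X;T|Y)=I(X;T)-I(Y;T)$, the part of the feature complexity that the label does not account for.

**Definition 2 (Feature vulnerability).** *The vulnerability of an encoder at radius $\epsilon$ is*
$$\mathrm{Vul}_\epsilon=\mathbb E\sup_{\|x'-X\|\le\epsilon}\mathrm{TV}(P_X,P_{x'}).$$

The total variation distance $\mathrm{TV}(P_x,P_{x'})$ is the largest change in the probability of a prediction over all decoders. For a deterministic encoder, $\mathrm{Vul}_\epsilon$ is the probability that an attacker can change the feature.

**Assumption 1 (Log-concave classes).** *For every $y$, the law of $X$ given $Y=y$ is log-concave, possibly on an affine subspace. If $m_y$ is its mean, then $\mathbb E[\|X-m_y\|\mid Y=y]\le D$.*

Examples include Gaussian and Laplace classes with arbitrary covariance, and uniform distributions on arbitrary convex bodies.

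**Theorem 1.** *Suppose that Assumption 1 holds. Let $\epsilon>0$ and $0<\eta\le1/2$, and set*
$$R=C\Big(1+\frac{D^2}{\epsilon^2}\Big)\frac{\log^2(1/\eta)}{\eta}.\tag{1}$$
*There is a randomized attack $X'=\mathcal A(X,Y)$ such that $\|X'-X\|\le\epsilon$, the pair $(X',Y)$ has the law of $(X,Y)$, and every encoder satisfies*
$$\mathrm{Vul}_\epsilon\ \ge\ \mathbb E\,\mathrm{TV}(P_X,P_{X'})\ \ge\ \mathbb P[\imath>R]-\eta.\tag{2}$$

The idea is that an informative feature confines the input to a rare set, and the attack of Section 5 leaves every rare set. All proofs are in the supplementary material.

The theorem extends to standard Borel feature spaces, with $\imath=+\infty$ on the singular part. Indeed, along refining finite quantizations that generate the Borel sets, the excess information converges almost surely by martingale convergence, and quantization cannot increase total variation. The theorem also covers data produced by a 1-Lipschitz generator from log-concave latent classes: compose the encoder with the generator and measure $D$ in the latent space.

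A change in features can be turned into a wrong prediction by an accurate decoder.

**Corollary 1.** *In Theorem 1, suppose that $\mathbb P[\imath>R]\ge1-\eta$, and let $T'\sim P_{X'}$. Fix a decoder $g$ and a target label $y^*$. There are decoders $g_{x,x'}$, each with benign error at most $\eta$ above that of $g$, such that*
$$\mathbb P\big[g_{X,X'}(T)=g(T)\ \text{ and }\ g_{X,X'}(T')=y^*\big]\ge1-4\eta.$$

The decoder here depends on the attacked input. The corollary says that, at almost all inputs, benign accuracy cannot certify the robustness of a model built on these features.

Three examples explain the form of Theorem 1.

- *An assumption on the data is necessary.* If $X$ is uniform on $\{\pm1\}^d$, the sign encoder keeps $d$ bits and has zero $\ell_\infty$ vulnerability at radius $1/2$.
- *The bound must concern quantiles of $\imath$.* An encoder can reveal an arbitrarily fine quantization of $X$ with probability $\delta$, and nothing otherwise. Its vulnerability is at most $\delta$, while $\mathbb E\,\imath$ is unbounded.
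- *Robustness must concern the features.* The identity encoder followed by a robust decoder is a robust classifier that compresses nothing.

## 4. Compressing Features via Adversarial Training

### 4.1. Feature Complexity Bound

Feature-level adversarial training penalizes $\mathrm{Vul}_\epsilon$, or a worst-case KL divergence that controls it by Pinsker's inequality. Whenever such training succeeds on the population, it produces a bottleneck.

**Corollary 2.** *Suppose that Assumption 1 holds and $\mathrm{Vul}_\epsilon\le\delta$. There is an encoder $\tilde T$ that equals $T$, except for an erasure of probability at most $\delta+\eta$, and satisfies*
$$I(X;\tilde T)\le R+\log(2|\mathcal Y|),$$
*with $R$ as in (1). If $T$ is deterministic, the same bound holds for the entropy $H(\tilde T)$.*

The architecture, the optimizer and the number of features play no role.

Theorem 1 also links the two ingredients of the robustness bound of Anonymous (n.d.). That bound assumes that each $p(t|x)$ is $L$-Lipschitz, which gives $\mathrm{Vul}_\epsilon\le|\mathcal T|L\epsilon/2$. Taking $\epsilon=2\eta/(|\mathcal T|L)$ shows that $\imath=O_\eta(1+(|\mathcal T|LD)^2)$ with probability at least $1-2\eta$. Thus smoothness already limits feature complexity.

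For Euclidean attacks, a bound adapted to each distribution follows.

**Corollary 3.** *Suppose that Assumption 1 holds with the Euclidean norm. Let $J=I(X;X+\epsilon G\mid Y)$, where $G$ is an independent standard Gaussian vector. For a constant $C_\eta$ depending only on $\eta$, every encoder satisfies*
$$\mathbb P[\imath>C_\eta(1+J)]\le\mathrm{Vul}_\epsilon+\eta.$$

The encoder $X+\epsilon G$ has vulnerability below $0.39$ and mean excess information $J$. In this sense, no robust encoder improves on plain Gaussian noise by more than constants.

### 4.2. Tightness in Every Norm

**Theorem 2.** *Let $r>0$ and $0<\delta<1$, and put $R_0=(\delta r/8)^2$. For every norm on $\mathbb R^d$ with $d\ge d_0(r,\delta)$, there are a single log-concave class with $D=\mathbb E\|X-\mathbb EX\|>0$ and a finite encoder such that*
$$\mathrm{Vul}_{D/r}\le\delta\qquad\text{and}\qquad\mathbb P[\imath>R_0/2]\ge1-9/R_0.$$

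For fixed error tolerances and large $D/\epsilon$, the greatest typical excess information of a robust encoder on log-concave data is therefore $\Theta(D^2/\epsilon^2)$, in every norm of large enough dimension.

## 5. Construction of a Transferable Attack

The attack first reveals part of the input, so that what remains is strongly log-concave. It then adds a combination of other examples from the same class and resamples the input from its posterior.

Let $\mu$ be a compactly supported log-concave distribution that is isotropic, meaning that it has mean zero and identity covariance. Eldan's localization is a martingale of probability measures $\mu_t=F_t\mu$, driven by a Brownian motion $B$, where
$$F_t(x)=\exp\Big(\int_0^t\langle A_s^{-1/2}(x-a_s),dB_s\rangle-\frac12\int_0^t|A_s^{-1/2}(x-a_s)|^2ds\Big).\tag{3}$$
Here $a_s$ and $A_s$ are the mean and covariance of $\mu_s$. The function $-\log F_t$ is quadratic, with Hessian
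$$Q_t=\int_0^tA_s^{-1}ds.$$

The main new estimate says that rare sets remain rare under this process, even for an input that lies in them.

**Lemma 1.** *For every Borel set $E$, we have $\mathbb E\,\mu_1(E)^2\le\mu(E)^{1+1/34}$.*

Gaussian noise would smooth any encoder, but it can be much larger than the data in the attack norm. The next lemma obtains the same smoothing from data samples.

**Lemma 2.** *There is a universal integer $k$ with the following property. Let $X_{jl}$ be independent samples from a log-concave distribution with mean $a$ and covariance $A\succ0$, and set*
$$V=\sum_{j=0}^\infty\frac{2^{-j}}{\sqrt k}\sum_{l=1}^k(X_{jl}-a).\tag{4}$$
*For every bounded Borel $g$, the function $h(x)=\mathbb E\,g(x+V)$ is $C^1$, and for all $x,v$,*
$$|\langle v,\nabla h(x)\rangle|\le2\,|A^{-1/2}v|\,\big(\mathbb E\,g(x+V)^2\big)^{1/2}.$$

We apply Lemma 2 to $\mu_s$ at a uniformly random time $s\in[0,1]$. The squared gradient bound then involves the average of $A_s^{-1}$, which is exactly the curvature $Q_1$ of the final measure. This match removes all dependence on the shape of $\mu$.

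**Theorem 3.** *Let $\mu$ be any log-concave distribution, with mean $m$, and let $0<\sigma\le1$. There is an exchangeable pair $(X,X')$ with marginals $\mu$ such that:*

*(a) for every Borel set $E$ with $0<\mu(E)<1$,*
$$\mathbb P[X'\in E\mid X\in E]\le\frac{640}{\sigma^2\log(1/\mu(E))};$$

*(b) for every norm and every $D>0$ with $\mathbb E\|X-m\|\le D$,*
$$\mathbb E\exp\Big(\frac{\|X'-X\|}{C_0\sigma D}\Big)\le2.$$

The pair depends on neither the encoder nor the norm. The resulting attack therefore transfers to all encoders with large excess information, whether or not they share any parameters.

The KLS theorem enters only through the value of $k$. With the earlier bound of Klartag (2023) in its place, Theorem 1 holds with an extra factor $\log(2d)$ in (1).

## 6. Conclusion

On log-concave classes, compression is necessary for robust features, and the ratio of class spread to attack radius sets the limit. The bound is quadratic in that ratio and is optimal in every norm. It is a population statement about all robust encoders. We make no claim about whether gradient descent finds such encoders, or about the cost of sampling the attack.

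## References

*A quantitative reverse Hargé inequality and applications in convex geometry.* arXiv:2612.43060.

Alemi, A. A., Fischer, I., Dillon, J. V., and Murphy, K. Deep variational information bottleneck. arXiv:1612.00410, 2016.

Anonymous. Improving adversarial robustness: An information-theoretic perspective. ICML submission, n.d.

Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. A. A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.

Balasubramanian, K. and Kasiviswanathan, S. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

Bizeul, P., Klartag, B., and Lehec, J. Presenting a proof of the Kannan-Lovász-Simonovits conjecture. arXiv:2610.05474, 2026.

Blum, A., Dick, T., Manoj, N., and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

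Bobkov, S. G. and Ledoux, M. From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.

Borell, C. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.

Chen, Y. and Eldan, R. Localization schemes: A framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

Colbrook, M. J. and Stepaniants, G. An affine reverse Faber-Krahn inequality via information decay. arXiv:2611.02279, 2026.

Dvoretzky, A. Some results on convex bodies and Banach spaces. In *Proc. Internat. Sympos. Linear Spaces*, 1961.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

Fawzi, A., Fawzi, H., and Fawzi, O. Adversarial vulnerability for any classifier. In *NeurIPS*, 2018.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

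Klartag, B. Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, 2014.

Klartag, B. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

Lee, Y. T. and Vempala, S. Stochastic localization + Stieltjes barrier = tight bound for log-Sobolev. In *STOC*, 2018.

Motwani, R., Naor, A., and Panigrahy, R. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 2007.

O'Donnell, R., Wu, Y., and Zhou, Y. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Trans. Comput. Theory*, 2014.

OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, 2026.

Pensia, A., Jog, V., and Loh, P.-L. Extracting robust and accurate features via a robust information bottleneck. *IEEE J. Sel. Areas Inf. Theory*, 2020.

Terzi, M., Achille, A., Maggipinto, M., and Susto, G. A. Adversarial training reduces information and improves transferability. arXiv:2007.11259, 2020.

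Wang, J., Jia, R., Friedland, G., Li, B., and Spanos, C. One bit matters: Understanding adversarial examples as the abuse of redundancy. arXiv:1810.09650, 2018.

Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. In *ICML*, 2020.

Zhu, S., Zhang, X., and Evans, D. Learning adversarially robust representations via worst-case mutual information maximization. In *ICML*, 2020.

---

# Supplementary Material

## A. Results Used

**(F1) KLS theorem** (Bizeul et al., 2026). There is a universal $C_P$ such that $\operatorname{Var}g(X)\le C_P\,\mathbb E|\nabla g(X)|^2$ for every isotropic log-concave $X$ and every Lipschitz $g$.

**(F2) Norm tails** (Borell, 1974). If $X$ is log-concave and $\mathbb E\|X-m\|\le D$, then $\mathbb E\exp(\|X-m\|/(CD))\le2$.

**(F3) Strong log-concavity** (Brascamp–Lieb and Bakry–Émery; see Bobkov & Ledoux, 2000). Let $\nu$ be a probability measure with mean $a$ whose density is $e^{-\langle Qx,x\rangle/2}$ times a log-concave function, where $Q\succ0$. Then
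$$\operatorname{Cov}(\nu)\preceq Q^{-1},\qquad\int e^{\langle\xi,x-a\rangle}d\nu\le e^{\langle Q^{-1}\xi,\xi\rangle/2},\qquad\operatorname{Ent}_\nu(h^2)\le2\int\langle Q^{-1}\nabla h,\nabla h\rangle\,d\nu$$
for all $\xi$ and all bounded $C^1$ functions $h$. Here $\operatorname{Ent}_\nu f=\int f\log f\,d\nu-\int f\,d\nu\,\log\int f\,d\nu$.

**(F4) Localization** (Eldan, 2013, Section 2). For compactly supported isotropic log-concave $\mu$, the process (3) exists for all times and is adapted to the filtration $(\mathcal F_t)$ of $B$. Each $\mu_t$ is a probability measure, and $A_t$ is continuous and positive definite. For bounded Borel $g$,
$$d\int g\,d\mu_t=\Big\langle\int g(x)A_t^{-1/2}(x-a_t)\,d\mu_t(x),\,dB_t\Big\rangle.$$
In particular, $\mathbb E\mu_t=\mu$ and $da_t=A_t^{1/2}dB_t$.

## B. Proof of Lemma 1

We may assume $\mu(E)>0$. Put $M_t=\mu_t(E)>0$. By (F4), $dM_t=M_t\langle u_t,dB_t\rangle$, where
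$$u_t=\frac1{M_t}\int_EA_t^{-1/2}(x-a_t)\,d\mu_t(x)$$
is continuous and adapted. With $L=\int_0^1|u_t|^2dt$, this gives
$$\log\frac{M_1}{M_0}=\int_0^1\langle u_t,dB_t\rangle-\frac L2.\tag{5}$$
We will split the stochastic integral into two terms. One is subgaussian given the localization path, and the other is subgaussian given the input.

**Step 1: a second Brownian motion.** Given $\mathcal F_1$, draw $X\sim\mu_1$. Then $X$ has law $\mu$. For each $x$, the process $F_t(x)$ is a nonnegative local martingale, so $\mathbb EF_1(x)\le1$. Since $\int F_1d\mu=1$, equality holds for $\mu$-almost every $x$.

Given $X=x$, the path therefore has density $F_1(x)$ with respect to Wiener measure. By Girsanov's theorem,
$$W_t=B_t-\int_0^tA_s^{-1/2}(X-a_s)\,ds$$
is an $(\mathcal F_t)$-Brownian motion under this conditional law.

**Step 2: the decomposition.** Define the adapted processes
$$\xi_t=\int_0^te^{t-s}A_s^{-1/2}u_s\,ds,\qquad v_t=u_t+A_t^{1/2}\xi_t.$$
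Then $d\xi_t=A_t^{-1/2}v_t\,dt$. Since $da_t=A_t^{1/2}dB_t$, the product rule gives
$$d\langle\xi_t,X-a_t\rangle=\langle v_t,dB_t-dW_t\rangle-\langle v_t-u_t,dB_t\rangle=\langle u_t,dB_t\rangle-\langle v_t,dW_t\rangle.$$
Consequently,
$$\int_0^1\langle u_t,dB_t\rangle=Z+N,\qquad Z=\langle\xi_1,X-a_1\rangle,\qquad N=\int_0^1\langle v_t,dW_t\rangle.\tag{6}$$

**Step 3: variance bounds.** For any $w$ and $0<t\le1$, Cauchy–Schwarz gives
$$\langle\xi_t,w\rangle^2\le e^{2t}L\int_0^t|A_s^{-1/2}w|^2ds=e^{2t}L\,\langle Q_tw,w\rangle.$$
Hence $\langle Q_t^{-1}\xi_t,\xi_t\rangle\le e^{2t}L$. By (F3), $A_t\preceq Q_t^{-1}$, so
$$\int_0^1|v_t|^2dt\le2L+2L\int_0^1e^{2t}dt=(1+e^2)L\le9L.$$
For $\lambda>0$, it follows that
$$\mathbb E\big[e^{\lambda Z-\lambda^2e^2L/2}\mid\mathcal F_1\big]\le1,\qquad\mathbb E\big[e^{\lambda N-9\lambda^2L/2}\mid X\big]\le1.$$
The first inequality is (F3) for $\mu_1$. The second follows from Step 1, because a stochastic exponential is a supermartingale.

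**Step 4: combining the bounds.** Multiply the first inequality by $M_1$ and the second by $1_E(X)$, and take expectations. Both results are at most $M_0$. By Cauchy–Schwarz,
$$\mathbb E\Big[1_E(X)\,M_1^{1/2}\exp\Big(\frac\lambda2\Big(Z+N-\frac{\lambda(e^2+9)L}2\Big)\Big)\Big]\le M_0.$$
Take $\lambda=1/17$, so that $\lambda(e^2+9)\le1$. By (5) and (6), the exponential is at least $(M_1/M_0)^{1/34}$. Since $M_1\le1$,
$$\mathbb EM_1^2=\mathbb E[1_E(X)M_1]\le\mathbb E\big[1_E(X)M_1^{1/2+1/34}\big]\le M_0^{1+1/34}.\qquad\blacksquare$$

## C. Proof of Lemma 2

An affine change of variables reduces the claim to $a=0$ and $A=I$. Take $k=\lceil16C_P\rceil$, and let $S=k^{-1/2}(X_1+\dots+X_k)$ for independent samples $X_l$. A *test function* is a bounded smooth function with bounded derivatives. We write $\|\cdot\|_{L^2}$ for the $L^2$ norm of a random variable or vector. The variance of a random vector is the trace of its covariance.

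**Step 1: approximate integration by parts.** Let $f$ be a test function, and put $\tilde f(x)=f(x)-\langle\mathbb E\nabla f(X_1),x\rangle$. Isotropy, Bessel's inequality and (F1) give
$$\big|\mathbb E[X_1f(X_1)]-\mathbb E\nabla f(X_1)\big|^2=\big|\mathbb E[X_1\tilde f(X_1)]\big|^2\le\operatorname{Var}\tilde f(X_1)\le C_P\operatorname{Var}\nabla f(X_1).$$
For a test function $g$, apply this to $f_l(x)=\mathbb E[g(S)\mid X_l=x]$, whose gradient is $k^{-1/2}\,\mathbb E[\nabla g(S)\mid X_l=x]$. Summing over $l$ yields
$$\big|\mathbb E[Sg(S)]-\mathbb E\nabla g(S)\big|\le\frac{\sqrt{C_P}}k\sum_{l=1}^k\big(\operatorname{Var}\mathbb E[\nabla g(S)\mid X_l]\big)^{1/2}\le\sqrt{\frac{C_P}k}\,\|\nabla g(S)\|_{L^2}.$$
The last step uses Cauchy–Schwarz and the orthogonality of centered functions of different $X_l$. Since $S$ is isotropic, $|\mathbb E[Sg(S)]|\le\|g(S)\|_{L^2}$. Therefore
$$|\mathbb E\nabla g(S)|\le\|g(S)\|_{L^2}+\tfrac14\|\nabla g(S)\|_{L^2}.\tag{7}$$

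**Step 2: iteration.** Call a random vector $U$ *$\beta$-regular* if $|\mathbb E\nabla g(U)|\le\beta\|g(U)\|_{L^2}$ for all test functions $g$. A standard Gaussian $G$ is 1-regular, by integration by parts.

Suppose that $U$ is $\beta$-regular and independent of $S$. Then $U/2$ is $2\beta$-regular. Hence $\bar g(z)=\mathbb E\,g(z+U/2)$ satisfies $|\nabla\bar g(z)|^2\le4\beta^2\,\mathbb E\,g(z+U/2)^2$. Applying (7) to $\bar g$ shows that $S+U/2$ is $(1+\beta/2)$-regular.

By induction, $\sum_{j<n}2^{-j}S_j+2^{-n}G$ is 2-regular for independent copies $S_j$ of $S$. These vectors converge almost surely to $V$, so $V$ is 2-regular.

**Step 3: Borel functions.** By the Riesz representation theorem, there is a vector field $\rho$ such that $\mathbb E\nabla g(V)=\mathbb E[g(V)\rho(V)]$ for all test functions, and $\mathbb E\langle v,\rho(V)\rangle^2\le4|v|^2$ for all $v$.

The distributional gradient of the law of $V$ is thus a finite measure, so this law has a density $\pi$ of bounded variation. Moreover, $\nabla\pi=-\rho\pi$ is integrable. For bounded Borel $g$, it follows that $h$ is $C^1$ with $\nabla h(x)=\mathbb E[g(x+V)\rho(V)]$. Cauchy–Schwarz completes the proof. $\blacksquare$

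## D. Proof of Theorem 3

The claim is trivial for a point mass. Otherwise, restrict to the affine hull of the support. Suppose first that the support is compact. The statement is affinely invariant, so we may take $\mu$ isotropic.

**Construction.** Run (3) until time 1. Given $\mathcal F_1$, draw $X\sim\mu_1$. Independently of $X$, draw $s$ uniformly from $[0,1]$, and form $V$ by (4) from samples of $\mu_s$. Put $\tilde X=X+\sigma V$.

Let $X'$ be a conditionally independent copy of $X$ given $(\mathcal F_1,\tilde X)$. Then $(X,X')$ is exchangeable with marginals $\mu$, and $\tilde X-X'$ has the law of $\sigma V$.

**Proof of (b).** Consider the Orlicz norm $\|U\|_\psi=\inf\{c>0:\mathbb Ee^{\|U\|/c}\le2\}$. Unconditionally, each sample $X_{jl}$ has law $\mu$, so $\|X_{jl}-m\|_\psi\le CD$ by (F2). Since $a_s=\mathbb E[X_{jl}\mid\mathcal F_1,s]$, Jensen's inequality gives $\|a_s-m\|_\psi\le CD$.

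The coefficients in (4) sum to $2\sqrt k$. Hence $\|V\|_\psi\le4\sqrt k\,CD$, and $\|X'-X\|_\psi\le8\sqrt k\,C\sigma D$.

**Proof of (a).** Write $\ell=\log(1/\mu(E))$, $b=\ell/68$ and $M=\mu_1(E)$. Condition on $\mathcal F_1$, and let $\mathbb E_1$ denote the conditional expectation. Define
$$g(\tilde x)=\mathbb P[X\in E\mid\mathcal F_1,\tilde X=\tilde x],\qquad h(x)=\mathbb E_1\,g(x+\sigma V).$$
By the construction of $X'$,
$$q:=\mathbb P[X\in E,\ X'\in E\mid\mathcal F_1]=\mathbb E_1\,g(\tilde X)^2=\int_Eh\,d\mu_1.$$
In particular $q\le M$, and $\int h^2d\mu_1\le q$ by Jensen's inequality.

Apply Lemma 2, rescaled by $\sigma$, for each value of $s$. Since $A_s^{-1}$ is bounded on $[0,1]$, we may differentiate under the integral over $s$. Cauchy–Schwarz then gives
$$\langle w,\nabla h(x)\rangle^2\le\frac4{\sigma^2}\Big(\int_0^1|A_s^{-1/2}w|^2ds\Big)\mathbb E_1\,g(x+\sigma V)^2=\frac4{\sigma^2}\langle Q_1w,w\rangle\,\mathbb E_1\,g(x+\sigma V)^2.$$
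Thus $\int\langle Q_1^{-1}\nabla h,\nabla h\rangle\,d\mu_1\le4q/\sigma^2$, and (F3) yields $\operatorname{Ent}_{\mu_1}(h^2)\le8q/\sigma^2$.

On the event $M\le e^{-b}$, we have $\int e^{b1_E}d\mu_1\le2$. The variational inequality for entropy gives
$$b\int_Eh^2d\mu_1\le\operatorname{Ent}_{\mu_1}(h^2)+\log2\int h^2d\mu_1\le\frac{9q}{\sigma^2}.$$
Since $q^2\le M\int_Eh^2d\mu_1$, we obtain $q\le9M/(\sigma^2b)$ on this event.

On the complementary event, $q\le M\le e^bM^2$. Lemma 1 gives $\mathbb EM^2\le e^{-2b}\mu(E)$. Using $e^{-b}\le1/(eb)$, we conclude that
$$\frac{\mathbb Eq}{\mu(E)}\le\frac9{\sigma^2b}+e^{-b}\le\frac{612}{\sigma^2\ell}+\frac{26}\ell\le\frac{640}{\sigma^2\ell}.$$

**General support.** Condition $\mu$ on an increasing sequence of balls that exhausts the space. These measures are log-concave and converge to $\mu$, together with their means and their mean deviations in each norm. The associated pairs are tight, so a subsequence converges weakly to an exchangeable pair with marginals $\mu$.

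Part (b) passes to the limit by Fatou's lemma. Part (a) passes to the limit whenever $\mu(\partial E)=0$. Such sets approximate every Borel set in $\mu$-measure. Since both marginals equal $\mu$, part (a) follows for all Borel sets. $\blacksquare$

## E. Proof of Theorem 1

If $D=0$, then $\imath=0$ and the identity attack suffices. Otherwise, condition on $Y=y$ and let $\mu$ be the class distribution. Take the pair $(X,X^*)$ from Theorem 3 with
$$\sigma=\min\Big\{1,\ \frac{\epsilon}{C_0D\log(4/\eta)}\Big\}.$$
Set $X'=X^*$ if $\|X^*-X\|\le\epsilon$, and $X'=X$ otherwise. The attack samples $X'$ from its conditional law given $X$. By exchangeability, $X'$ has law $\mu$. By part (b) and Markov's inequality, $\mathbb P[X'\ne X^*]\le\eta/2$.

Fix any encoder, and define $E_{t,z}=\{x:p(t|x)>z\}$. Then
$$1-\mathbb E\,\mathrm{TV}(P_X,P_{X^*})=\sum_t\mathbb E\min\{p(t|X),p(t|X^*)\}=\sum_t\int_0^\infty\mathbb P[X\in E_{t,z},\ X^*\in E_{t,z}]\,dz.$$
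Split each integral at $z_t=e^{R/2}p(t|y)$.

The part with $z\le z_t$ is at most
$$\sum_t\mathbb E\min\{p(t|X),z_t\}=\mathbb E\min\{1,e^{R/2-\imath}\}\le\mathbb P[\imath\le R]+e^{-R/2}.$$

For $z>z_t$, Markov's inequality gives $\mu(E_{t,z})\le e^{-R/2}$. By Theorem 3(a), this part is at most
$$\frac{1280}{\sigma^2R}\sum_t\int_0^\infty\mu(E_{t,z})\,dz=\frac{1280}{\sigma^2R}.$$

Therefore
$$\mathbb E\,\mathrm{TV}(P_X,P_{X'})\ge\mathbb P[\imath>R]-e^{-R/2}-\frac{1280}{\sigma^2R}-\frac\eta2.$$
For a large enough universal $C$ in (1), the two middle terms sum to at most $\eta/2$. Averaging over $y$ proves (2). $\blacksquare$

## F. Proofs of the Corollaries

**Corollary 1.** Let $p(t)$ be the benign feature distribution, and define
$$S_{x,x'}=\{t:\ p(t|x')>p(t|x)\ \text{ and }\ p(t|x')>p(t)/\eta\}.$$
This set has benign probability at most $\eta$. Let $g_{x,x'}$ equal $y^*$ on it and $g$ elsewhere. The event in the corollary holds if $T\notin S_{X,X'}$ and $T'\in S_{X,X'}$. Its failure probability is therefore at most
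$$1-\mathbb E\,\mathrm{TV}(P_X,P_{X'})+\mathbb P[p(T'|X')\le p(T')/\eta].$$
By (2), $1-\mathbb E\,\mathrm{TV}(P_X,P_{X'})\le2\eta$. Since $X'$ has the law of $X$, the last probability is at most
$$\mathbb P[\imath\le R]+\mathbb P[p(T|Y)<e^{-R}p(T)/\eta]\le\eta+e^{-R}/\eta\le2\eta.$$
Here we take $C$ large enough that $R\ge2\log(1/\eta)$. $\blacksquare$

**Corollary 2.** Let $\bar p(t)=|\mathcal Y|^{-1}\sum_yp(t|y)$. Replace $T$ by a new symbol $\perp$ whenever $p(T|X)>|\mathcal Y|e^R\,\bar p(T)$. This rule does not use the label. An erasure implies $\imath>R$, so it has probability at most $\delta+\eta$ by (2).

For every $x$, the law of $\tilde T$ has density at most $2|\mathcal Y|e^R$ with respect to the fixed distribution $\frac12\bar p+\frac12\delta_\perp$. Mutual information is at most the mean KL divergence to any fixed distribution, which proves the bound. If $T$ is deterministic, then so is $\tilde T$, and $I(X;\tilde T)=H(\tilde T)$. $\blacksquare$

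**Corollary 3.** Put $U=X+\epsilon G$ and $\imath'=\log\big(p(T|X)/p(T|Y,U)\big)$. Given $(Y,U)$, the input is still log-concave and the encoder is unchanged.

Let $\mathrm{mmse}(\gamma)$ be the minimum mean squared error for estimating $X$ from $(Y,\sqrt\gamma X+G)$. This function is nonincreasing, and $J=\frac12\int_0^{1/\epsilon^2}\mathrm{mmse}(\gamma)\,d\gamma$ (Guo et al., 2005). Hence
$$\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Y,U)\le2\epsilon^2J.$$
Outside an event of probability $\eta/3$, the conditional law of $X$ therefore satisfies Assumption 1 with $D^2=6\epsilon^2J/\eta$. Applying Theorem 1 conditionally, with tolerance $\eta/3$, gives
$$\mathbb P[\imath'>C'_\eta(1+J)]\le\mathrm{Vul}_\epsilon+2\eta/3.$$
The difference $\imath-\imath'$ has mean $I(U;T|Y)\le J$. Its negative part has mean at most 1, because $\mathbb Ee^{-(\imath-\imath')}\le1$. By Markov's inequality, it exceeds $3(1+J)/\eta$ with probability at most $\eta/3$. A union bound finishes the proof. $\blacksquare$

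## G. Proof of Theorem 2

Fix a large integer $n\ge24R_0$. By the theorem of Dvoretzky (1961), every normed space of large enough dimension has an $n$-dimensional subspace with coordinates in which $|v|\le\|v\|\le2|v|$. Let $X$ be uniform on $[-1,1]^n$ in these coordinates. Then $0<D\le2\sqrt n$. Put $\epsilon=D/r$ and $\alpha=\sqrt{6R_0/n}\le1/2$.

Given $x\in\mathbb R^d$, choose measurably a nearest point of the subspace in the norm $\|\cdot\|$. Clip its coordinates to $[-1,1]$, and call the result $c(x)$. The encoder outputs independent signs $T_1,\dots,T_n$ with means $\alpha c_j(x)$.

If $x$ lies in the cube and $\|x'-x\|\le\epsilon$, then $c(x)=x$ and $|c(x')-x|\le2\epsilon$. For random signs with means $\beta$ and $\beta'$, the KL divergence is at most the $\chi^2$ divergence, which equals $(\beta-\beta')^2/(1-\beta'^2)$. Thus
$$\mathrm{KL}(P_x\|P_{x'})\le\tfrac43\alpha^2(2\epsilon)^2=32R_0\epsilon^2/n.$$
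Pinsker's inequality gives $\mathrm{Vul}_\epsilon\le4\epsilon\sqrt{R_0/n}\le8\sqrt{R_0}/r=\delta$.

The feature is marginally uniform on $\{\pm1\}^n$, so $\imath=\sum_j\log(1+\alpha X_jT_j)$. The summands are independent, with mean $\alpha^2/6+O(\alpha^4)$ and variance $\alpha^2/3+O(\alpha^3)$. As $n\to\infty$, we obtain $\mathbb E\,\imath\to R_0$ and $\operatorname{Var}\imath\to2R_0$. For large $n$, Chebyshev's inequality gives $\mathbb P[\imath\le R_0/2]\le9/R_0$. $\blacksquare$
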